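# Worst-Case Conditioning of the Nearest Gcd and the Cost of Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Smale's invariant $\gamma$ at the solution of the nearest gcd problem, for inputs of fixed degree $d\ge4$ with Gaussian integer coefficients, height $H\to\infty$ and regular global minima. For almost every basis defining the norm, its worst-case size is $H^{\Theta(d)}$. When $4$ divides $d$, we construct bases over $\mathbf Q(i)$, independent of $H$ and arbitrarily close to the monomial one, for which it is $H^{\Theta(d^2)}$. No basis over $\mathbf Q(i)$ gives an exponent of larger order.

On our examples the nearest pair is unique, and the bisection method of Chèze, Yakoubsohn, Galligo and Mourrain needs $\Omega(\sqrt\gamma)$ exclusion tests. Its worst-case cost is therefore exponential in the bit size of the input, in every basis.

## 1 Introduction

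### 1.1 A conditioning problem

Fix a basis $e_0,\dots,e_d$ of the space $\mathbf C_d[z]$ of polynomials of degree at most $d$, and take the norm which makes it orthonormal. Given $f,g\in\mathbf C_d[z]$, the nearest gcd problem asks for a pair $(p,q)$ with zero resultant minimizing $\|f-p\|^2+\|g-q\|^2$. By a result of Karmarkar and Lakshman [9], each nearest pair is determined by a common root, and these roots are the global minima of
$$F=\frac ND,\qquad N=|f|^2+|g|^2,\qquad D=\sum_{k=0}^d|e_k|^2 .$$
The possible denominators $D$ are exactly the positive definite Hermitian forms in $1,z,\dots,z^d$. The function $F$ is smooth on the Riemann sphere, and $A_F$ denotes the set of its global minima there.

Put $z=X+iY$. Chèze, Yakoubsohn, Galligo and Mourrain [3] locate $A_F$ by subdividing squares. Their tests are applied to
$$P_\mu=N-\mu D\qquad\text{and}\qquad G=(G_1,G_2)=D\nabla N-N\nabla D=D^2\nabla F .$$
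Their estimate of the depth of the subdivision involves the logarithm of
$$\gamma=\max_{z\in A_F}\gamma(G;z),\qquad \gamma(G;z)=\max_{k\ge2}\Big\|\frac{G'(z)^{-1}G^{(k)}(z)}{k!}\Big\|^{1/(k-1)} .$$
Their estimate of the number of tests also involves geometric constants of the curves $G_1=0$ and $G_2=0$. We ask how large the depth and the number of tests can be in terms of the size of $f$ and $g$.

### 1.2 Our results

The following conventions hold throughout.

1- The height $H$ of a pair $f,g\in\mathbf Z[i][z]$ is the largest absolute value of the real and imaginary parts of their coefficients in the monomial basis.

2- Such a pair is *admissible* if $f,g$ are coprime, $\max(\deg f,\deg g)=d$, and $A_F$ is contained in $\mathbf C$ and consists of regular zeros of $G$. The last condition is the hypothesis of [3, Theorem 1.1].

3- The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $d$, on the basis and on parameters already fixed. They never depend on $H$.

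**Theorem 1.1** *Let $d\ge4$.*

*1- For every basis, there are admissible inputs with $H\to\infty$, each with a unique nearest pair, such that $\gamma\asymp H^{(d-1)/15}$.*

*2- For Lebesgue almost every basis, all admissible inputs satisfy $\gamma\le CH^{24d+33}$.*

*3- Suppose that $4$ divides $d$. Every neighborhood of the monomial basis contains a basis with coefficients in $\mathbf Q(i)$ for which there are admissible inputs with $H\to\infty$, each with a unique nearest pair, such that*
$$\gamma\asymp H^{(d^2+4d-4)/12}.$$

*4- For every basis with coefficients in $\mathbf Q(i)$, all admissible inputs satisfy $\gamma\le CH^{321d^2}$.*

**Theorem 1.2** *Run the algorithm of [3] on the inputs of Theorem 1.1, points 1 or 3, from a square containing the disc $|z|\le2$. For large $H$, it reaches depth at least $\log_2\gamma-C$ and performs at least $c\sqrt\gamma$ exclusion tests. The second bound persists if the tests on $G_1$ and $G_2$ are replaced by exact tests for the absence of real zeros.*

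Thus the worst-case number of tests is at least $cH^{(d-1)/30}$ in every basis, and at least $cH^{d^2/24}$ in the bases of point 3.

The last result concerns degenerate minima. It does not depend on any algorithm.

**Theorem 1.3** *Let $d\ge2$ and $f,g\in\mathbf C_d[z]$. Assume that $A_F=\{z_0\}$, with $z_0\in\mathbf C$ and $F(z_0)>0$.*

*1- In suitable local analytic coordinates, $F=F(z_0)+x^2+y^\ell$, where $\ell$ is even and $\ell\le2d^2-2d+2$.*

*2- As $\delta\to0$, the largest displacement of a global minimum under perturbations of $(f,g)$ of norm at most $\delta$ is $\asymp\delta^{1/(\ell-1)}$, with constants depending on $f,g$.*

*3- In the bases of Theorem 1.1, point 3, there is such an input with $\ell=d^2/4+d$.*

**Remark:**

1. In the situation of Theorem 1.3, point 3, each further digit of the common root asymptotically requires more than $d^2/4$ further digits of the data.
2. For the monomial basis itself, we only show that the worst-case exponent of $\gamma$ lies between $(d-1)/15$ and $321d^2$. We have not optimized the numerical constants.
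3. Both degrees can be made equal to $d$ in our examples. Replace $(f,g)$ by $(jf+g,\,f-jg)$ for a suitable $j\in\{0,1,2\}$. This multiplies $F$ by $1+j^2$.

### 1.3 Related results in the literature

#### 1.3.1 Nearest gcd

The problem is solved by elimination in [9] and treated by sums of squares in [13]. The journal version [4] of [3] expresses the cost of subdivision through a condition number. We know of no earlier lower bound for the conditioning of this minimization in terms of $d$ and $H$. A remark in [3] proposes to handle singular minima by cluster techniques. Theorem 1.3 shows that the minima it covers have embedding dimension at most one, which is the case studied in [8].

#### 1.3.2 Separation bounds

Ill-conditioned integer polynomials go back to Mignotte [12], whose use of the factor $nz-1$ we borrow in Lemma 3.2. For general systems, upper bounds and nearly extremal examples are given by Emiris, Mourrain and Tsigaridas [7]. Point 4 of Theorem 1.1 is a routine bound of this type, obtained with Canny's perturbed resultant [2].

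The mechanism by which $(y-x^m)^2+y^k$ becomes flat to order $mk$ is also classical, see Kollár [10]. Such examples do not transfer directly to our problem, where $N$ is a Hermitian form of rank two and $D$ cannot depend on $H$. Indeed, point 2 rules out a quadratic exponent for almost every $D$.

#### 1.3.3 Lower bounds for subdivision

The accumulation of boxes near a flat minimum is the cluster effect of Du and Kearfott [6]. Burr, Gao and Tsigaridas [1] construct worst-case families for the subdivision of implicit curves and surfaces. Section 2 is in the same spirit.

## 2 The cost of the bisection method

### 2.1 Principles

We write $\Delta=\det G'$. At a minimum of $F$, the smallest eigenvalue of the Hessian of $F$ is denoted by $\lambda$.

**Lemma 2.1** *1- If $\Delta(z)\ne0$, then $\Delta$ has no zero within distance $1/(4\gamma(G;z))$ of $z$.*

*2- If the coefficients of $f,g$ are $O(H)$ and $z_0$ is a minimum with $\lambda>0$, then $\gamma(G;z_0)\le\max(1,CH^2/\lambda)$.*

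**Proof.** For $w$ within that distance, Taylor's formula gives
$$\|G'(z)^{-1}G'(w)-I\|\le\sum_{k\ge2}k\,4^{1-k}=7/9<1 .$$
For point 2, $G'(z_0)$ is $D(z_0)^2$ times the Hessian of $F$. Moreover, for $k\ge1$,
$$\|G^{(k)}(z_0)\|\le CH^2(1+|z_0|)^{4d}\le CH^2D(z_0)^2. \tag{1}$$
The bound follows from the definition of $\gamma(G;z_0)$. □

**Definition 2.2** *A closed square $S$, with center $z_S$ and sides parallel to the axes, is terminal if one of the following holds.*

*(a) One of $G_1,G_2,\Delta$ has no real zero in the interior of $S$.*

*(b) For some $\mu\ge\min F$ we have $P_\mu(z_S)>\sum_{k\ge1}M_k$. Here $M_k$ is the maximum modulus on $S$ of the degree $k$ part of the Taylor expansion of $P_\mu$ at $z_S$.*

Every square which the algorithm of [3] stops subdividing is terminal. Exclusion by $G_1$ or $G_2$ implies (a). Exclusion by $P_\mu$ implies (b), since $\mu$ is always a value of $F$. The inclusion test requires $S$ to lie in a disc $B(z^*,r^*)$ given by the $\alpha$-theorem [3, Theorem 2.3], and the radius of this disc satisfies
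$$r^*\gamma(G;z^*)\le(5-\sqrt{17})/4<0.22. \tag{2}$$
So (a) holds for $\Delta$, by Lemma 2.1.

Multiplying $N$ or $D$ by a positive constant does not change $A_F$, $\gamma$ or the terminal squares.

**Definition 2.3** *A minimum of $F$ is a bent valley if, in some orthonormal coordinates $(u,v)$ centered at it,*
$$F_{uu}=F_{uv}=0,\qquad F_{vv}>0,\qquad F_{uuv}\ne0$$
*at the origin. It is oblique if the axes of $(u,v)$ are not parallel to those of $(X,Y)$.*

### 2.2 Counting the terminal squares

**Proposition 2.4** *Let $(f_n,g_n)\to(f_\infty,g_\infty)$ in $\mathbf C_d[z]^2$. Assume that $A_{F_\infty}=\{z_\infty\}\subset\mathbf C$ and that $z_\infty$ is an oblique bent valley. Let $z_n\in A_{F_n}$ have $\lambda_n>0$. Then, for large $n$:*

*1- $\gamma(G;z_n)\asymp1/\lambda_n$.*

*2- A disc which satisfies (2) and contains $z_n$ has radius at most $C\lambda_n$.*

*3- At least $c\lambda_n^{-1/2}$ terminal squares are needed to cover a fixed neighborhood of $z_\infty$.*

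**Proof.** The functions $F_n$ converge on the sphere with all their derivatives. Hence $z_n\to z_\infty$ and $\lambda_n\to0$. Take orthonormal coordinates $(u,v)$ at $z_n$ along the eigenvectors of the Hessian, converging to those of Definition 2.3. We drop the index from $F_n$ and put $s=\sqrt{\lambda_n}$.

By the implicit function theorem, $F_v=0$ defines a curve $v=\chi(u)$, $|u|\le c$, with $\chi(0)=\chi'(0)=0$. The derivatives of $\chi$ are bounded uniformly in $n$. The function $\psi(u)=F(u,\chi(u))-\min F$ is nonnegative, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=s^2$. From $\psi(\pm s)\ge0$ and Taylor's formula we get $|\psi'''(0)|\le Cs$. Hence, on the arc $\Gamma$ given by $|u|\le s$,
$$\psi\le Cs^4,\qquad|\psi'|\le Cs^3,\qquad|\psi''|\le Cs^2 .$$
On $\Gamma$ the gradient of $F$ is $(\psi',0)$ and its Hessian determinant is $F_{vv}\psi''$. Therefore $G_1$, $G_2$ and $\Delta$ are $O(s^2)$ on $\Gamma$.

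For the limit function at $z_\infty$, the vector $\partial_vG$ is $D^2F_{vv}$ times the unit vector of the $v$-axis. Both its components are nonzero, because the valley is oblique. Differentiating
$$\Delta=(D^2F_u)_u(D^2F_v)_v-(D^2F_u)_v(D^2F_v)_u$$
gives $\partial_v\Delta=D^4F_{uuv}F_{vv}\ne0$ at the same point. For large $n$, these three derivatives stay away from zero on a fixed neighborhood of $z_\infty$. We conclude that
$$\text{each of }G_1,G_2,\Delta\text{ has a real zero within }Cs^2\text{ of every point of }\Gamma. \tag{3}$$

Point 1 follows from (3) and the two parts of Lemma 2.1. For point 2, Lemma 2.1 and (2) show that $\Delta$ has no zero in $B(z^*,1.1\,r^*)$. So $0.1\,r^*\le Cs^2$.

For point 3, let $S$ be a terminal square of half-side $r$, and let $w\in\Gamma\cap S$ be at distance $\delta$ from its boundary. We claim that $\delta\le Cs^2$. In case (a) this follows from (3). In case (b), homogeneity gives
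$$P_\mu(w)>\sum_{k\ge1}M_k\big(1-(1-\delta/r)^k\big)\ge\frac\delta r\sum_{k\ge1}M_k\ge c\,\delta r\,|\partial_v^2P_\mu(w)| .$$
The last step uses the equivalence of norms on polynomials of degree at most $2d$, after scaling $S$ to a unit square. In particular $\min F\le\mu<F(w)$. It follows that $P_\mu(w)\le Cs^4$ and $\partial_v^2P_\mu(w)=DF_{vv}+O(s^4)\ge c$. Since $\delta\le r$, we get $\delta^2\le Cs^4$, as claimed.

Thus $\Gamma\cap S$ lies in four horizontal or vertical strips of width $Cs^2$. The tangent of $\Gamma$ stays away from both of these directions, so $\Gamma\cap S$ has length at most $Cs^2$. As $\Gamma$ has length at least $2s$, covering it takes at least $c/s$ squares. □

## 3 The proposed families

### 3.1 A basis with a very flat minimum

Let $d=4m$, and put
$$k=2m+2,\qquad L=2mk=d^2/4+d,\qquad\sigma=(d+1)/2,\qquad t=|z|^2 .$$
We shall make $F$ flat to order $L$ along a curve $|a|=|b|$, where $a,b$ are polynomials. The rational function $a/b$ will then let us move the minimum along this curve by changing $f$ and $g$ only.

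We start from the monomial basis and the polynomial
$$P^\circ(t)=\sigma(1+t^d)-\sum_{j=0}^dt^j=\frac12\sum_{j=0}^d(1-t^j)(1-t^{d-j}).$$
It has degree $d$, a zero of order two at $t=1$, and it is positive at every other $t\ge0$. Let $U\in\mathbf Q[t]$ be the Taylor polynomial of order $2m$ at $t=1$ of $(P^\circ-(t-1)^k)/(t^m-1)^2$. Then, for some $R\in\mathbf Q[t]$,
$$P^\circ=(t^m-1)^2U+(t-1)^kR,\qquad U(1)>0,\quad R(1)=1 .$$
Both summands have degree at most $d$. Fix a closed annulus $\mathcal A$ around the unit circle on which $U(t)$ and $R(t)$ are positive.

Let $r\in\mathbf Z[z]$ be the polynomial of degree $m$ such that $\operatorname{Re}r=|z-1|^{2m}$ on the unit circle. For a small rational $\eta>0$, define
$$a=z^m\big(1+\eta\,r(1/z)\big),\qquad b=1-\eta\,r(z),\qquad Q=|a|^2-|b|^2,$$
$$P=Q^2U(t)+(t-1)^kR(t),\qquad D=\sigma(|a|^8+|b|^8)-P. \tag{4}$$
Then $D$ is a Hermitian form in $1,\dots,z^d$ with rational coefficients, and it tends to $\sum t^j$ as $\eta\to0$. So it is positive definite for small $\eta$. On the unit circle we have the exact identity
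$$Q=|1+\eta r|^2-|1-\eta r|^2=4\eta\,|z-1|^{2m}. \tag{5}$$

For small $\eta$, the polynomials $a,b$ have no zero in $\mathcal A$, and there we write $a/b=e^{\rho+i\theta}$. We have $a(1)=b(1)=1$ and $(a/b)'(1)=m+O(\eta)$. Hence $(\theta,\rho)$ are analytic coordinates centered at $z=1$.

**Lemma 3.1** *For small $\eta>0$, the function $P/D$ is positive on the sphere except at $z=1$. Near this point,*
$$P=\theta^LV_0(\theta)+\rho\,\theta^{L-2m}V_1(\theta)+\rho^2V_2(\theta,\rho),$$
*where the $V_j$ are analytic, $V_0(0)>0$ and $V_2(0,0)=4U(1)$.*

**Proof.** On the closure of the complement of $\mathcal A$, including $\infty$, positivity holds for $\eta=0$ and hence for small $\eta$. On $\mathcal A$ both terms of $P$ are nonnegative. They vanish together only if $t=1$ and $Q=0$, which means $z=1$ by (5).

Let $\vartheta=\arg z$. By (5), near $z=1$ we have $Q=4\eta|e^{i\vartheta}-1|^{2m}+(t-1)W$, where $W$ is analytic and $W(1)=m+O(\eta)$. So $t-1$ vanishes to order exactly $2m$ along the smooth curve $Q=0$. Since $Q=|b|^2(e^{2\rho}-1)$, this curve is $\rho=0$. Therefore
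$$t-1=\theta^{2m}u_1(\theta)+\rho\,u_2(\theta,\rho)$$
with $u_1,u_2$ analytic and $u_1(0)\ne0$. Substitute this in (4), recalling that $k$ is even and $k\ge4$. □

### 3.2 Proof of Theorem 1.1, point 3

**The inputs.** Fix $\eta$. For a small rational $\nu>0$, put
$$h(\zeta)=\frac{(1+\nu)-4\nu\zeta+\nu(1+\nu)\zeta^2}{(1-\nu)^2}.$$
Expanding shows that $|h(\zeta)|^2=1+\nu'|\zeta-1|^4$ for $|\zeta|=1$, where $\nu'=\nu(1+\nu)^2/(1-\nu)^4$. For real $\tau$, define two polynomials of degree at most $d$:
$$f_\tau=b^4\,h(e^{-i\tau}a/b),\qquad g_\tau=a^4\,h(e^{i\tau}b/a). \tag{6}$$
Since $h$ has real coefficients, on $\mathcal A$ we have
$$|f_\tau|^2+|g_\tau|^2=|a|^8+|b|^8+|ab|^4\,T(\theta-\tau,\rho),$$
$$T(\theta,\rho)=e^{-4\rho}\big(|h(e^{\rho+i\theta})|^2-1\big)+e^{4\rho}\big(|h(e^{-\rho+i\theta})|^2-1\big).$$
The function $T$ is even in $\rho$ and vanishes for $\nu=0$. Hence
$$T=2\nu'|e^{i\theta}-1|^4+\rho^2T_2(\theta,\rho),$$
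where $T_2$ is analytic and is $O(\nu)$ for bounded $\rho$. By (4), on $\mathcal A$,
$$\Phi_\tau:=\sigma F_\tau-1=\frac{P+\sigma|ab|^4\,T(\theta-\tau,\rho)}{D}. \tag{7}$$

On $\mathcal A$ we have $Q^2U\ge c\rho^2$. For small $\nu$, the numerator of (7) is therefore at least $P/2$ there. Outside $\mathcal A$, the function $\Phi_0$ is positive for small $\nu$, by continuity. Fix such a $\nu$. Since $\Phi_0(1)=0$, we get $A_{F_0}=\{1\}$.

**The minimum for small $\tau>0$.** All global minima of $F_\tau$ tend to $1$ as $\tau\to0$. By Lemma 3.1 and (7), near this point,
$$\Phi_\tau=(\theta-\tau)^4W_0+\theta^LW_1+\rho B+\rho^2W_2,\qquad B=\theta^{L-2m}B_1+(\theta-\tau)^4B_2 . \tag{8}$$
All the coefficients are analytic in $(\theta,\rho,\tau)$, and only $W_2$ depends on $\rho$. The functions $W_0,W_1,W_2$ are positive at the origin.

Near the origin, $\Phi_\tau$ is strictly convex in $\rho$. Its minimum in $\rho$ solves $B+\rho(2W_2+\rho\,\partial_\rho W_2)=0$, so it is attained at an analytic multiple of $B$. The minimal value thus differs from the value at $\rho=0$ by an analytic multiple of $B^2$. Since $2(L-2m)>L$, it has the form
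$$\psi(\theta)=(\theta-\tau)^4\widetilde W_0+\theta^L\widetilde W_1, \tag{9}$$
with $\widetilde W_0,\widetilde W_1$ analytic in $(\theta,\tau)$ and positive at the origin. Consequently
$$\psi'=(\theta-\tau)^3Y_0+\theta^{L-1}Y_1,\qquad\psi''=(\theta-\tau)^2Z_0+\theta^{L-2}Z_1,$$
where the $Y_j$ and $Z_j$ are positive near the origin.

For small $\tau>0$ we get $\psi''>0$ on a fixed interval around $0$, and $\psi'(0)<0<\psi'(\tau)$. So $F_\tau$ has a unique global minimum, and it is regular. Its coordinate $\theta^*\in(0,\tau)$ satisfies $(\tau-\theta^*)^3\asymp(\theta^*)^{L-1}$. Since $L\ge8$, this gives $\theta^*\asymp\tau$ and $\tau-\theta^*\asymp\tau^{(L-1)/3}$. The Hessian determinant of $\Phi_\tau$ there is $\partial_\rho^2\Phi_\tau\cdot\psi''(\theta^*)$, whence
$$\lambda\asymp\tau^{2(L-1)/3}. \tag{10}$$

**The valley.** Put $z=1+v+iu$. As $a,b$ have real coefficients, $\rho$ is even in $u$. At the origin, $\rho_v=m+O(\eta)$ and $\rho_{uu}=m+O(\eta)$. By (8), $\Phi_0=\rho^2W_2+O(|z-1|^4)$. So at the origin $\partial_u^2\Phi_0=\partial_u\partial_v\Phi_0=0$, and
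$$\partial_v^2\Phi_0=2W_2\rho_v^2>0,\qquad\partial_u^2\partial_v\Phi_0=2W_2\rho_v\rho_{uu}\ne0 .$$
Thus $z=1$ is a bent valley of $F_0$. Now substitute $(3+4i)z/5$ for $z$ in $D$, $f_\tau$ and $g_\tau$. The valley becomes oblique. The matrix of $D$ has entries in $\mathbf Q(i)$ and remains as close to the identity as we wish.

**The basis.** Multiply this matrix by its determinant, a rational number close to $1$. The new determinant is the $(d+2)$-th power of the old one, so it is a rational square. By Landherr's theorem [11], a positive definite Hermitian matrix over $\mathbf Q(i)$ whose determinant is a norm from $\mathbf Q(i)$ equals $E^*E$, for a square matrix $E$ over $\mathbf Q(i)$.

By polar decomposition, $E$ is close to a unitary matrix. Unitary matrices over $\mathbf Q(i)$ are dense in the unitary group, by the Cayley transform. After multiplying $E$ on the left by one of them, we may assume that $E$ is close to the identity. Its rows give the required basis.

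**The heights.** For a large integer $n$, take $e^{i\tau}=(n+i)/(n-i)$, so that $\tau\asymp1/n$. Multiply $f_\tau$ by $(n+i)^2$ and $g_\tau$ by $(n-i)^2$. These two factors have the same modulus, so $N$ is only rescaled. After clearing a fixed denominator, we obtain Gaussian integer polynomials of height $H\asymp n^2$. The pair is admissible, because $F_\tau$ is positive on the sphere and its minimum is finite and regular. Proposition 2.4 and (10) give
$$\gamma\asymp n^{2(L-1)/3}\asymp H^{(L-1)/3}=H^{(d^2+4d-4)/12}.\qquad\square$$

### 3.3 Proof of Theorem 1.1, point 1

The basis is now arbitrary. We build a degenerate input, then approximate its derivatives at one point with integer polynomials.

**Lemma 3.2** *Let $\varphi\in\mathbf C_d[z]$ and let $n\ge2$ be an integer. There is $\tilde\varphi\in\mathbf Z[i][z]$ of degree at most $d$ such that $\varphi-\tilde\varphi$ has coefficients $O(n^4)$, and its derivatives of orders $0,\dots,3$ at $1/n$ are $O(n^{6-d})$. The constants depend only on $d$.*

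**Proof.** Round the coefficients of $\varphi$. We then correct the remainder in four steps $j=0,\dots,3$. Before step $j$ its coefficients are $O(n^j)$. Let $c_j=O(n^j)$ be its $j$-th Taylor coefficient at $1/n$. Expansion in base $n$ gives
$$c_jn^{-j}=\sum_{l=0}^{d-3}\beta_ln^{-l}+O(n^{3-d}),\qquad\beta_l\in\mathbf Z[i],\quad\beta_l=O(n).$$
Subtract $(nz-1)^j\sum_l\beta_lz^l$ from the remainder. This polynomial has degree at most $d$ and coefficients $O(n^{j+1})$. The Taylor coefficients of order less than $j$ are unchanged, and the $j$-th becomes $O(n^{j+3-d})$. □

**A model.** Consider
$$M(\zeta)=|1+\zeta^2|^2+2|\zeta+\zeta^2|^2=1+(2\operatorname{Re}\zeta+|\zeta|^2)^2+2|\zeta|^4 .$$
It has a bent valley at $0$. For small $z_1,\varepsilon\in\mathbf C$ and small $\delta\ge0$, put $z=z_1+\varepsilon\zeta$ and expand
$$\big(M(\zeta)+\delta|\zeta|^2\big)\frac{D(z)}{D(z_1)}=\sum\omega_{jl}\,\zeta^j\bar\zeta^l .$$
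Here $\omega_{00}=1$. With $\omega'_j=\omega_{j1}-\omega_{j0}\bar\omega_{10}$, define
$$A(\zeta)=\sum_{j=0}^3\omega_{j0}\zeta^j,\qquad B(\zeta)=\frac{\omega'_1\zeta+\omega'_2\zeta^2}{\sqrt{\omega'_1}} .$$
For $\varepsilon=\delta=0$ these are $1+\zeta^2$ and $\sqrt2(\zeta+\zeta^2)$, and they depend smoothly on the parameters. The sum $|A|^2+|B|^2$ agrees with the above expansion up to total degree three. For $\varepsilon\ne0$, let
$$\hat f=\sqrt{D(z_1)}\,A(\zeta),\qquad\hat g=\sqrt{D(z_1)}\,\big(B(\zeta)+\varepsilon^{d-3}\zeta^d\big).$$
Since $d\ge4$, the corresponding function satisfies
$$\hat F=M+\delta|\zeta|^2+O(|\zeta|^4). \tag{11}$$

**The limit input.** Let $(f_\infty,g_\infty)$ be this pair for $z_1=\delta=0$ and $\arg\varepsilon=\pi/4$. We check that $A_{F_\infty}=\{0\}$ when $|\varepsilon|$ is small.

- On $|\zeta|\le2$, the function $F_\infty$ tends to $M$ with all its derivatives in $\zeta$, as $\varepsilon\to0$. We may assume that the fourth derivative of $F_\infty-M$ has norm at most $1$. Then (11) gives $F_\infty\ge1+|\zeta|^4$.
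- For $|\zeta|\ge2$ we have $A=1+\zeta^2+O(|\varepsilon||\zeta|^3)$. So there is $c_0>0$, independent of $\varepsilon$, such that $|A|\ge|\zeta|^2/2$ and $D(z)\le2D(0)$ when $2\le|\zeta|\le c_0/|\varepsilon|$. In this region $F_\infty\ge2$.
- For $|z|\ge c_0$ we have $|g_\infty|\ge c|\varepsilon|^{-3}|z|^d-C|\varepsilon|^{-2}|z|^2$ and $D(z)\le C|z|^{2d}$, with constants independent of $\varepsilon$. So $F_\infty\ge2$ there, including at $\infty$, for small $|\varepsilon|$.

Fix such an $\varepsilon$. By (11) and the choice of $\arg\varepsilon$, the point $0$ is an oblique bent valley.

**The integer inputs.** Take $z_1=1/n$ and $\delta=n^{-(d-1)/3}$. Apply Lemma 3.2 to $n^5\hat f$ and $n^5\hat g$, and call the results $f_n,g_n$. Then $n^{-5}(f_n,g_n)\to(f_\infty,g_\infty)$, so $H\asymp n^5$. At $z_1$, the derivatives of order at most three of $n^{-5}(f_n,g_n)$ and of $(\hat f,\hat g)$ differ by $O(n^{1-d})=O(\delta^3)$.

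Write the function attached to $n^{-5}(f_n,g_n)$ as $F_n=M+\delta|\zeta|^2+E$, in the variable $\zeta$. By (11), the derivatives of $E$ of order at most three at $0$ are $O(\delta^3)$. For large $n$, its fourth derivative has norm at most $2$ on $|\zeta|\le1$, and this disc contains all the global minima. Since $M\ge1+2|\zeta|^4$, on this disc
$$F_n(\zeta)-F_n(0)\ge\delta|\zeta|^2-C\delta^3|\zeta| .$$
So the global minima lie in $|\zeta|\le C\delta^2$. There the Hessian is $\operatorname{diag}(8+2\delta,2\delta)+O(\delta^2)$, which is positive definite. Hence the minimum is unique and $\lambda\asymp\delta$. As $F_n>0$ on the sphere, the input is admissible. Proposition 2.4 gives $\gamma\asymp1/\delta\asymp H^{(d-1)/15}$. □

### 3.4 Proof of Theorem 1.2

After rescaling, both families satisfy the hypotheses of Proposition 2.4, with $|z_\infty|\le1$. If the algorithm does not stop, there is nothing to prove. Otherwise its final squares are terminal and cover the disc $|z|\le2$. This remains true with exact tests on $G_1,G_2$. Each final square has undergone an exclusion test, so points 1 and 3 of the proposition give at least $c\sqrt\gamma$ tests.

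A square containing the global minimum is never excluded, so one such square passes the inclusion test. By point 2 its side is at most $C/\gamma$. This gives the bound on the depth. □

## 4 Upper bounds

### 4.1 Proof of Theorem 1.1, point 2

The map from bases to positive definite forms $D$ is a submersion. It therefore suffices to treat almost every $D$.

Let $f,g$ be coprime with $\max(\deg f,\deg g)=d$, so that $\log F$ is smooth on the sphere. Let $\Sigma(f,g)$ be the set of forms $D$ for which $\log F$ has a degenerate critical point, or has a critical point at $\infty$. The gradient of $\log D$ at any given point can be varied freely by varying $D$. By the parametric form of Sard's theorem, $\Sigma(f,g)$ has measure zero.

By quantifier elimination, $\Sigma(f,g)$ is defined by sign conditions on polynomials whose number and degrees are bounded in terms of $d$. Having empty interior, it lies in the zero set of the product of those which are not identically zero. Now the points of a fixed ball within distance $\epsilon\le1$ of a real hypersurface of bounded degree have measure at most $C\epsilon$, uniformly in the hypersurface [14].

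There are $O(H^{4d+3})$ integer pairs of height $H$. By the Borel–Cantelli lemma, almost every $D$ satisfies
$$\operatorname{dist}\big(D,\Sigma(f,g)\big)\ge H^{-4d-5} \tag{12}$$
for all but finitely many of the pairs considered. Fix such a $D$. The exceptional admissible pairs only affect the constant $C$.

Take an admissible pair satisfying (12), and $z_0\in A_F$. Use the chart $w=z$ if $|z_0|\le1$. Otherwise use $w=1/z$ and reverse the polynomials. Let $w_0$ be the coordinate of $z_0$. We need three estimates.

1- Let $\kappa$ be the smallest eigenvalue of the Hessian of $\log F$ at $w_0$. Let $\xi$ be the Euclidean coordinate along its eigenvector, vanishing at $w_0$. Adding $\kappa D(w_0)\xi^2/2$ to $D$ makes $w_0$ a degenerate critical point. The new form is positive definite if $\kappa$ is small, so (12) gives $\kappa\ge cH^{-4d-5}$.

2- In the second chart, $F(0)\ge c$, and the second derivatives of $F$ are $O(H^2)$ on $|w|\le1$. Hence $|\nabla\log F(0)|\le CH^2|w_0|$. Adding a real linear form of this size to $D$ makes $w=0$ critical. So (12) gives $|w_0|\ge cH^{-4d-7}$.

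3- The resultant of $f,g$, taken in degrees $(d,d)$, is a nonzero Gaussian integer. It is a combination of $f$ and $g$ whose cofactors have degree less than $d$ and coefficients $O(H^{2d-1})$. Evaluating at $w_0$ gives $F(w_0)\ge cH^{2-4d}$.

Since $\lambda=F(w_0)\,\kappa\,|dw/dz|^2$, and $|dw/dz|$ is $1$ or $|w_0|^2$, we obtain $\lambda\ge cH^{-24d-31}$. Lemma 2.1 concludes. □

### 4.2 Proof of Theorem 1.1, point 4

**Lemma 4.1** *Let $A_1,A_2,B\in\mathbf Z[X,Y]$ have degrees at most $k,k,k'$ and coefficients bounded by $h,h,h'$, where $k,k',h,h'\ge1$. If $\xi$ is a regular zero of $(A_1,A_2)$ and $B(\xi)\ne0$, then $|B(\xi)|$ and its inverse are at most $C_{k,k'}\,h^{2kk'}h'^{\,k^2}$.*

**Proof.** Following [2], let $\mathcal R(s,T)$ be the resultant of $A_1+sX^k$, $A_2+sY^k$ and $B-T$, homogenized in degrees $k,k,k'$. The resultant is an integer polynomial, homogeneous of degrees $kk',kk',k^2$ in the three sets of coefficients [5, Chapter 3]. So the coefficients of $\mathcal R$ obey a bound of the stated form. Its coefficient of $s^{2kk'}$ is $(B(0,0)-T)^{k^2}$, hence $\mathcal R\ne0$.

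For small $s$, the zero $\xi$ continues to a zero $\xi(s)$ of the perturbed system, and $\mathcal R(s,B(\xi(s)))=0$. Divide $\mathcal R$ by the largest possible power of $s$ and let $s\to0$. Then $B(\xi)$ is a root of a nonzero integer polynomial with the same coefficient bound. Cauchy's bounds on roots conclude. □

After rescaling $D$, the system $G$ has integer coefficients $O(H^2)$ and degree at most $4d$. Let $z_0\in A_F$. The lemma with $B=X$ and $B=Y$ gives $|z_0|\le CH^{16d}$, hence $D(z_0)^4\le CH^{128d^2}$. With $B=\Delta$, $k'=8d$ and $h'=CH^4$, it gives $|\Delta(z_0)|\ge cH^{-192d^2}$.

The Hessian of $F$ at $z_0$ has determinant $\Delta/D^4$, and its norm is $O(H^2)$ by (1). So $\lambda\ge cH^{-320d^2-2}$. Lemma 2.1 gives $\gamma\le CH^{320d^2+4}\le CH^{321d^2}$. □

### 4.3 Proof of Theorem 1.3

Let $\mu=F(z_0)$ and write $P_\mu=\sum c_{jl}(z-z_0)^j(\bar z-\bar z_0)^l$. The matrix $(c_{jl})$ is a Hermitian matrix of rank at most two minus a positive definite one. So none of its principal submatrices of size three is positive semidefinite. In particular $P_\mu\ne0$.

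Suppose that the Hessian of $F$ vanishes at $z_0$. The lowest homogeneous part of $P_\mu$ is then nonnegative, of even degree $2j\ge4$. Its mean on the circle $|z-z_0|=1$ is $c_{jj}$, so $c_{jj}>0$. The principal submatrix with indices $0,1,j$ is $\operatorname{diag}(0,0,c_{jj})$, a contradiction.

The Hessian thus has rank at least one. The Morse lemma with parameters gives $F=\mu+x^2+\psi(y)$, where $\psi\ge0$ is analytic with an isolated zero. After a change of $y$, we have $\psi=y^\ell$ with $\ell$ even.

Absorbing the unit $D$ into $x$ and $y$ shows that $P_\mu$ has the normal form $x^2+y^\ell$ as well. Its Milnor number is therefore $\ell-1$. Treat $z$ and $\bar z$ as independent variables. This number is the multiplicity of an isolated common zero of $\partial_zP_\mu$ and $\partial_{\bar z}P_\mu$, whose bidegrees are at most $(d-1,d)$ and $(d,d-1)$. The bihomogeneous Bézout bound gives $\ell-1\le d^2+(d-1)^2$. This proves point 1.

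Under a perturbation of norm at most $\delta$, the global minima tend to $z_0$ and $\nabla F$ changes by $O(\delta)$. So these minima satisfy $|x|+|y|^{\ell-1}\le C\delta$. Conversely, assume for instance that $f(z_0)\ne0$, and add $\delta\beta(z-z_0)$ to $f$, where $\|\beta(z-z_0)\|=1$. This adds $\delta\Psi+O(\delta^2)$ to $F$, with
$$\Psi=2\operatorname{Re}\big(\beta(z-z_0)\bar f\big)/D .$$
Choose the argument of $\beta$ so that $\partial_y\Psi(z_0)\ne0$. The new minima satisfy $\ell y^{\ell-1}=-\delta(\partial_y\Psi(z_0)+o(1))$, which proves point 2.

For point 3, take $\nu=0$ in (6), that is $(f,g)=(b^4,a^4)$ before the rotation. Then $\sigma F-1=P/D$, and Lemma 3.1 gives $A_F=\{1\}$. The computation leading to (9) now gives $\psi=\theta^L\widetilde W_1$. Hence $\ell=L$. □

## 5 Example

For $d=4$ we have $m=1$ and $r=2-2z$. Before the rotation and the rescaling, the construction of Section 3.1 reads
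$$a=z+2\eta(z-1),\qquad b=1+2\eta(z-1),$$
$$D=\tfrac52\big(|a|^8+|b|^8\big)-\tfrac12\big(|a|^2-|b|^2\big)^2(t^2+8t+1)-(t-1)^4 .$$
For $\eta=0$ this is $1+t+t^2+t^3+t^4$. For small $\eta>0$, the curve $|a|=|b|$ is a circle tangent to the unit circle at $1$. The input $(b^4,a^4)$ has a unique nearest pair, at squared distance $2/5$. A perturbation of size $\delta$ can move its common root by $c\,\delta^{1/7}$. After the rotation, the inputs (6) have $\gamma\asymp H^{7/3}$.

For $d=20$, the same construction gives the Hölder exponent $1/119$. Its integer inputs have $\gamma\asymp H^{119/3}$ and need at least $cH^{119/6}$ exclusion tests.
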